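# SINGLE-LINKAGE CLASSIFICATION IN PIECEWISE AFFINE REGRESSION: A CRITICAL DIMENSION AND THE EXACT REJECTION RULE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of (Ferrari-Trecate and Muselli, 2003) fits an affine model to the $c$ nearest neighbors of each datapoint, groups the fits by single linkage, and rejects the clusters with at most $c$ elements. We ask whether one tuning remains valid as the number $N$ of datapoints grows. For independent regressors in $\mathbb R^n$, $n\ge2$, and maps that jump at every region boundary, we find necessary and sufficient conditions. Optimal classification is guaranteed with probability tending to one exactly when the rejection cutoff is at least $c\lfloor (n+1)/2\rfloor$ and the noise bound is $o(N^{-1/n-1/(c-n)})$. The original rule is thus correct in the plane and fails in every higher dimension. For $n\geq4$ it produces at least order $N^{1-3/n}$ spurious submodels, even from noiseless data.

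**Keywords:** Piecewise affine regression, identification, single linkage, geometric probability.

## 1. INTRODUCTION

This paper concerns the classification of a large number of datapoints sampled from a Piece-Wise Affine (PWA) map. Let $\mathbb X\subset\mathbb R^n$, $n\ge2$, be a bounded convex polyhedron, partitioned into $\bar s\ge2$ convex polyhedral regions $\bar{\mathcal X}_q$ with nonempty interiors, and let

$$f(x)=f_q(x)=[\,x^T\ 1\,]\bar\theta_q\quad\text{for }x\in\bar{\mathcal X}_q. \tag{1}$$

The Parameter Vectors (PVs) $\bar\theta_q$ are distinct, and $\Delta$ denotes the smallest distance between two of them. One observes

$$y_i=f(x_i)+\eta_i,\qquad |\eta_i|\le\beta_N,\qquad i=1,\dots,N. \tag{2}$$

Any noise sequence obeying this bound is called *admissible*. The task is to find $\bar s$ and to group the datapoints by submodel.

Several approaches are available. Bounded-error methods look for few submodels fitting the data within a tolerance (Bemporad *et al.*, 2005; Bianchi *et al.*, 2022). Exact error minimization takes polynomial time when the dimension and the number of submodels are fixed (Lauer, 2015), and fast methods with mean-square guarantees exist for rectangular regions (Diakonikolas *et al.*, 2020). We study the approach of (Ferrari-Trecate *et al.*, 2003), which clusters affine models fitted to local sets of $c$ datapoints. Conditions for optimal classification were obtained for K-means in (Ferrari-Trecate and Schinkel, 2003), and for single linkage in (Ferrari-Trecate and Muselli, 2003), the work closest to ours. There, the dataset is fixed, and the fits that straddle a boundary are assumed to stay away from each other and from the remaining fits. A suitable linkage threshold and noise level are then shown to exist.

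Large-sample results on single linkage include (Hartigan, 1981) and, with outliers, (Arias-Castro, 2011; Klutchnikoff *et al.*, 2022). These results concern independent points, as does the theory of sparse geometric graphs (Penrose, 2003; Müller, 2008). Local fits share datapoints, can coincide, and have a distribution that changes with $N$. To our knowledge, their clusters have not been analyzed for growing $N$.

We ask *how large a cluster the straddling fits can form*. If $f$ jumps at the boundaries, the answer is $kc$, where

$$k=\left\lfloor\frac{n+1}{2}\right\rfloor. \tag{3}$$

It does not depend on the regions, on the heights of the jumps or on the linkage threshold. We also find the critical noise level,

$$\beta_N^*=N^{-1/n-1/(c-n)}. \tag{4}$$

Section 2 recalls the algorithm. Section 3 proves the resulting characterization of optimal classification (Theorem 1), and Section 4 illustrates it.

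## 2. THE PWA REGRESSION ALGORITHM

The parameters are an integer $c\ge n+2$ and a threshold $\ell>0$, both independent of $N$, and an integer cutoff $m=m_N\geq0$.

**1. Local regression.** The Local Dataset (LD) $\mathcal C_j$ consists of the indices of the $c$ regressors nearest to $x_j$, including $j$. Least squares on $\mathcal C_j$ gives the Local Parameter Vector (LPV) $\theta_j\in\mathbb R^{n+1}$. An LD and its LPV are *pure* if the $c$ regressors lie in one region, and *mixed* otherwise. Let $\bar{\mathcal D}_q$ be the set of indices $j$ whose LD lies in $\bar{\mathcal X}_q$.

**2. Clustering.** Join $i$ and $j$ when $\|\theta_i-\theta_j\|<\ell$. The single-linkage clusters are the connected components of this graph. Repeated LPVs are thus counted with multiplicity.

**3. Discrimination.** Reject the clusters with at most $m$ elements. Each of the $s$ remaining clusters is used to estimate a submodel. The original rule is $m=c$.

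The following notions come from (Ferrari-Trecate and Muselli, 2003).

*Definition 1.* The *clusters are optimal* if every $\bar{\mathcal D}_q$ is a cluster (type I). The other clusters (type II) then contain only mixed LPVs. The *classification is optimal* if $s=\bar s$ and, after renumbering, the $q$-th accepted cluster contains only datapoints of $\bar{\mathcal X}_q$.

For $\ell>\Delta$, two submodels merge even without noise. We therefore take $0<\ell<\Delta$.

## 3. SINGLE-LINKAGE CLUSTERING OF LARGE DATASETS

We make no assumption on the LPVs. The following two are in force unless stated otherwise.

*Assumption 1.* The regressors are independent, with a common law $\mu$ whose density on $\mathbb X$ is bounded above and away from zero.

*Assumption 2.* If $q\ne q'$ and $x$ lies in the closures of both $\bar{\mathcal X}_q$ and $\bar{\mathcal X}_{q'}$, then $f_q(x)\ne f_{q'}(x)$.

All LDs and LPVs are almost surely well defined. Set

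$$h=N^{-1/n},\qquad \rho=h\log N .$$

The letters $a,C$ denote positive constants, independent of $N$, that may change from line to line. We write $A\lesssim B$ for $A\le C(\log N)^CB$. Estimates are meant for large $N$, and *w.h.p.* means with probability tending to one. By convexity, $\mu(B(x,r))\ge ar^n$ for $x\in\mathbb X$ and $r\le\operatorname{diam}\mathbb X$. A binomial tail bound then shows that w.h.p. all LDs have diameter at most $\rho$. In particular, $\operatorname{card}\bar{\mathcal D}_q\ge aN$ w.h.p.

A heuristic count suggests (3). There are about $h^{1-n}$ mixed LDs. Each fits a jump over a distance of order $h$, so their LPVs spread over about $h^{-n-1}$ unit boxes. If they were independent and uniform, about $h^{2J-n-1}$ boxes would contain $J$ of them, and this tends to zero exactly when $J>k$. Each LPV can occur $c$ times. The main work is to show that overlapping or nearly flat LDs cannot create larger clusters.

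**Pure LPVs.** Nearly degenerate designs are a known source of instability in local regression (Seifert and Gasser, 1996). We need to control the worst of the $N$ designs.

*Lemma 1.* If $\beta_N=o(\beta_N^*)$, there is $\varepsilon_N\to0$ such that w.h.p., for every admissible noise, $\|\theta_j-\bar\theta_q\|\le\varepsilon_N$ for all $q$ and $j\in\bar{\mathcal D}_q$.

*Proof.* Let $\sigma_j$ be the smallest singular value of the $c\times n$ matrix of centered regressors of $\mathcal C_j$. The least squares error of a pure LPV is at most $C\beta_N/\sigma_j$.

Suppose $\sigma_j\le\tau h$ with $\tau\le1$. Some unit vector $e$ then satisfies $|e\cdot(x_i-x_j)|\le2\tau h$ on $\mathcal C_j$. Let $b\ge1$ be the integer with $\max_{i\in\mathcal C_j}\|x_i-x_j\|\in((b-1)h,bh]$. Replacing $2$ by $3$, we may take $e$ from a $(\tau/b)$-net of the sphere with at most $C(b/\tau)^{n-1}$ elements. Given $e$ and $x_j$, each of the $c-1$ neighbors lies in a set of volume $C(bh)^n\tau/b$, and the other $N-c$ regressors avoid $B(x_j,(b-1)h)$. Hence

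$$\mathbb P(\min_j\sigma_j\le\tau h)\le CN^c\sum_{b\ge1}\Big(\frac b\tau\Big)^{n-1}\Big(\frac{(bh)^n\tau}{b}\Big)^{c-1}e^{-a(b-1)^n}\le CN\tau^{c-n}.$$

Take $\tau=\delta_NN^{-1/(c-n)}$, where $\delta_N\to0$ and $\beta_N=o(\delta_N\beta^*_N)$. □

**Mixed LPVs.** To avoid inverting the local design matrices, we fix a candidate parameter and measure the configurations that nearly satisfy its normal equations. Assume $\beta_N\le\rho$ and put $R=kc(\ell+1)+n+2$. For a point $\theta=(g,g_0)$ of the lattice $(\mathbb Z+\frac12)^{n+1}$, with $g\in\mathbb R^n$, let

$$t=\|g\|\ge\tfrac12,\qquad\gamma=\rho t,\qquad\Gamma=\max(1,\gamma).$$

Consider a mixed LD $S$ whose regressors lie in $B(z,R\rho)$, with $z\in\mathbb X$, and whose LPV is within $R$ of $\theta$. Introduce local coordinates

$$x_i=z+\rho\,(u_i\,g/t+w_i),\qquad u_i\in\mathbb R,\quad w_i\perp g .$$

Let $P$ be the orthogonal projection of $\mathbb R^S$ onto the $(c-1)$-dimensional space $H$ of vectors with zero sum. If $q(i)$ is the region label of $x_i$, define

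$$v=P\,(f_{q(i)}(z))_{i\in S},\qquad r=v-\gamma Pu .$$

Assumption 2 and compactness give $a\le\|v\|\le C$.

Let $(g',g_0')$ be the LPV and let $\xi_i=(x_i-z)/\rho$. The normal equations state that $\sum_i\xi_i\,[P(y-\rho\, g'\!\cdot\xi)]_i=0$ and that the fit passes through the centroid of the data. We have $y_i=f_{q(i)}(z)+O(\rho)$ and $\rho\, g'\!\cdot\xi_i=\gamma u_i+O(\rho)$. Therefore, with $\bar u$ the mean of the $u_i$,

$$|\langle u,r\rangle|\le C\rho,\qquad\Big\|\sum_{i\in S}r_iw_i\Big\|\le C\rho,\qquad|g\cdot z+g_0+\gamma\bar u|\le C. \tag{5}$$

The noise does not appear in (5). We now fix $z$, $\theta$ and labels with $a\le\|v\|\le C$, and regard (5) as constraints on free variables $|u_i|\le R$, $\|w_i\|\le R$. Volumes refer to these variables.

*Lemma 2.* The following bounds hold uniformly.

1. The set defined by (5) has volume at most $C\rho^n\Gamma^{-5/2}$. It is empty unless $|g\cdot z+g_0|\le C_0\Gamma$, for a constant $C_0$.
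2. If all but $p$ points of $S$ are fixed, $1\le p\le c-1$, the remaining ones are confined to a volume at most $Ct^{-\min(p,n-1)}\log(2+t)$.
3. Let $\kappa=1/(4n(c+4))$ and $\rho^\kappa\le\gamma\le\rho^{-\kappa}$. For distinct intersecting sets $S,S'$, with the same $z$ and $\theta$, the two systems (5) together define a set of volume $\lesssim\rho^{n+1+5\kappa}$.

*Proof.* When all other variables are fixed, the second constraint confines any chosen $w_i$ to a volume at most

$$C\min(1,\rho/|r_i|)^{n-1}. \tag{6}$$

*Point 1.* The last statement follows from the third constraint. If $\gamma$ is below a small constant $\gamma_0$, then $\|r\|\ge a$, and the function $\langle u,r\rangle=\langle u,v\rangle-\gamma\|Pu\|^2$ has derivative at least $a$ in the direction $v/\|v\|$. The first constraint and (6) give the bound $C\rho^n$.

For any $\gamma$, we can change variables from $u$ to $(\bar u,r)\in\mathbb R\times H$, with Jacobian $C\gamma^{1-c}$. The mean $\bar u$ lies in an interval of length $C/\Gamma$, and the first constraint becomes

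$$r\in E=\{r\in H:|\langle v-r,r\rangle|\le\delta\},\qquad\delta=C\rho\gamma .$$

By (6), the volume is at most

$$C\rho^{n-1}\gamma^{1-c}\,\Gamma^{-1}\int_E\|r\|^{1-n}dr. \tag{7}$$

Since $\dim H\ge3$, a coordinate of a uniform point on the unit sphere of $H$ has bounded density. Thus $E$ occupies a fraction at most $C\delta/\zeta$ of the sphere $\|r\|=\zeta$. As $c\ge n+2$, polar integration gives

$$\int_{E\cap\{\|r\|\le\zeta\}}\|r\|^{1-n}dr\le C\delta\,\zeta^{c-1-n}. \tag{8}$$

For $\gamma\ge\gamma_0$ we have $\|r\|\le\|v\|+\sqrt\delta\le C\sqrt\gamma$ on $E$. Then (7) is at most $C\rho^n\gamma^{-(c-1+n)/2}$, and $c-1+n\ge5$.

*Point 2.* Let $u'\in\mathbb R^p$ collect the free coordinates of $u$. The corresponding coordinates of $r$ are affine in $u'$, with linear part $-\gamma(I-\mathbf 1\mathbf 1^T/c)$. Its singular values are at least $\gamma/c$. Hence one free index satisfies $|r_i|\ge a\gamma\|u'-u^*\|$, where $u^*$ depends only on the fixed quantities. By (6), the volume is at most

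$$C\int_{[-R,R]^p}\min\Big(1,\frac1{t\|u'-u^*\|}\Big)^{n-1}du'\le Ct^{-\min(p,n-1)}\log(2+t).$$

*Point 3.* Choose $i\in S\setminus S'$, let $r$ refer to $S$, and put $\lambda=\rho^{1/4}$.

Suppose first that $|r_i|\ge\lambda$. By point 1, the points of $S'$ contribute a factor $C\rho^n$. Fix all points except $i$. Then $\langle u,r\rangle$ is quadratic in $u_i$ with leading coefficient $-\gamma(1-1/c)$, so $u_i$ lies in a set of measure $C(\rho/\gamma)^{1/2}$. By (6), $w_i$ contributes at most $C\rho^{3/4}$. The total is at most $C\rho^{n+5/4}\gamma^{-1/2}$.

Suppose next that $|r_i|<\lambda$. Here $\delta\to0$, so $E$ is a shell of thickness at most $C\delta$ around the sphere with center $v/2$ and radius $\|v\|/2$. By the same bounded-density property, the slab $|r_i|<\lambda$ cuts from it a volume at most $C\delta\lambda$. Split the integral in (7) at $\|r\|=\lambda^{1/n}$ and use (8) for the inner part. The integral over the slab is then at most $C\delta\lambda^{1/n}$. Point 2, applied to $S'$, gives a further factor $\lesssim\rho/\gamma$. The total is $\lesssim\rho^{n+1+1/(4n)}\gamma^{1-c}$.

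Since $\gamma\ge\rho^\kappa$, both totals are $\lesssim\rho^{n+1+1/(4n)-(c-1)\kappa}=\rho^{n+1+5\kappa}$. □

We next count the locations compatible with $\theta$. Choose a maximal $\rho$-separated subset of each facet of each region, and let $Z$ be the union of these sets. Let $A(\theta)$ be the number of $z\in Z$ with $|g\cdot z+g_0|\le C_0\Gamma$.

*Lemma 3.* For $1\le J\le n$ and $T\ge1/2$,

$$\sum_{\theta:\ T\le t<2T}A(\theta)^J\le C\rho^{-(n-1)J}\max(1,\rho T)^J\,T^{n+1-J}\log(2+T).$$

*Proof.* It suffices to treat one facet $F$. Let $g_F$ be the component of $g$ parallel to $F$. The points counted lie in a slab of $F$ of width $2C_0\Gamma/\|g_F\|\ge a\rho$, so their number is at most $C\rho^{1-n}\Gamma/(\Gamma+\|g_F\|)$. This also holds if $g_F=0$. For given $g$, the number is nonzero for at most $C(\Gamma+\|g_F\|)$ values of $g_0$. Finally, comparison with an integral over one normal and $n-1$ tangential coordinates gives

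$$\sum_{\|g\|<2T}(1+\|g_F\|)^{1-J}\le CT\cdot T^{n-J}\log(2+T).\qquad\square$$

*Proposition 1.* If $\beta_N\le\rho$, then w.h.p., for every admissible noise:

1. no mixed LPV is within distance $\ell+1$ of a PV;
2. no $kc+1$ indices with mixed LPVs form a connected subgraph.

*Proof.* We work on the event that all LDs have diameter at most $\rho$. A *family* is a sequence of mixed LDs in which each LD after the first meets the union of its predecessors and adds $p\ge1$ new points. The *cost* of such an LD is $\min(p,n-1)$. A *$(J,D)$-pattern* consists of $J$ disjoint families, with at most $kc+1$ LDs altogether and total cost $D$. It *occurs at* $\theta$ if all its LPVs are within $R$ of $\theta$.

The convex hull of a mixed LD meets a facet, so each family lies in $B(z,R\rho)$ for some $z\in Z$. For a pattern on $M$ datapoints there are at most $N^M$ choices of indices, boundedly many choices of overlaps and labels, and $A(\theta)^J$ choices of the points $z$. In local coordinates the joint density of the regressors is at most $(C\rho^n)^M$, and $(N\rho^n)^M\lesssim1$.

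Apply point 1 of Lemma 2 to the first LD of each family and point 2 to the later ones. By Lemma 3, for $J\le n$, the probability that a $(J,D)$-pattern occurs at some $\theta$ with $T\le t<2T$, for some admissible noise, is

$$\lesssim\rho^J\max(1,\rho T)^{-3J/2}\,T^{n+1-J-D}\log^C(2+T).$$

This is at most

$$\min\{\rho T,(\rho T)^{-1/2}\}\;T^{\,n+1-2J-D}\log^C(2+T). \tag{9}$$

Point 1 follows with $J=1$, $D=0$ and bounded $T$.

If point 2 fails, the $kc+1$ LPVs lie within $R$ of one lattice point. Their LDs cover more than $kc$ datapoints, because $j\in\mathcal C_j$. Take a minimal subcollection covering more than $kc$ datapoints. No member is contained in the union of the others, so the components of its intersection graph can be ordered into families. We obtain a $(J,D)$-pattern, and minimality gives $J\le k+1\le n$.

If $J=k+1$, then $2J\ge n+2$. If $J\le k$, the later LDs add more than $(k-J)c$ points. Since $\min(p,n-1)\ge(n-1)p/c$, we get $D>(n-1)(k-J)$, and so

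$$2J+D\ge2k+1+(n-3)(k-J).$$

For $n=2$ the last term vanishes, because $J=k=1$. It follows that $2J+D\ge n+2$, unless $n$ is even, $J=k$ and $D=1$.

When $2J+D\ge n+2$, the sum of (9) over $T=\frac12,1,2,4,\dots$ is $\lesssim\rho$.

In the exceptional case $2J+D=n+1$, one family has two LDs, and each other family has one. By (9), the lattice points with $\gamma\notin[\rho^\kappa,\rho^{-\kappa}]$ contribute $\lesssim\rho^{\kappa/2}$. For the other lattice points, the bound used above for the two-LD family was, up to logarithms, $\rho^n\Gamma^{-5/2}t^{-1}\ge\rho^{n+1+7\kappa/2}$. Point 3 of Lemma 2 improves it by a factor $\rho^\kappa$, so these points contribute $\lesssim\rho^\kappa$. There are boundedly many pairs $(J,D)$, and all contributions tend to zero. □

**Islands.** The converse results use isolated sets of $c$ regressors. A *cell* is a ball $B(z,4h)\subset\mathbb X$ together with a measurable, permutation-invariant set of shapes $U\subset B(0,1)^c$. It is *occupied* if the ball contains exactly $c$ regressors, located at $z+h\xi_1,\dots,z+h\xi_c$ with $\xi\in U$. These regressors form an *island*. They all have the island as their LD, so its LPV occurs $c$ times.

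The next lemma is a standard second-moment count of isolated subgraphs; compare (Penrose, 2003).

*Lemma 4.* Consider a fixed number of groups of cells, with all balls disjoint. Let $Y_i$ be the number of occupied cells in group $i$, and let $V_i$ be the sum of the volumes of its shape sets. If $V_i\to\infty$, then $Y_i\ge aV_i$ w.h.p. If all $V_i$ are bounded away from zero, so is $\mathbb P(Y_i\ge1\text{ for all }i)$.

*Proof.* Give a cell the weight

$$\frac{N^c}{c!}\,\mu^{\otimes c}(z+hU)\,e^{-N\mu(B(z,4h))}\ge a\operatorname{vol}U .$$

Each ball has mass $O(1/N)$. By the multinomial formula, a bounded number of distinct cells are all occupied with probability $1+o(1)$ times the product of their weights, uniformly. Let $\nu_i\geq aV_i$ be the total weight of group $i$. Then $\mathbb EY_i\sim\nu_i$ and $\mathbb EY_i^2\le(1+o(1))(\nu_i+\nu_i^2)$, and Chebyshev's inequality gives the first claim. For $Y=\prod_iY_i$, the same expansion gives

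$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge(1-o(1))\prod_i\frac{\nu_i}{1+\nu_i}.\qquad\square$$

An *interface* is a flat disk that divides an open ball in $\mathbb X$ into two half-balls lying in different regions. One exists because $\bar s\ge2$. A *$J$-collision* is a set of $J$ mixed islands whose LPVs are pairwise closer than $\ell$ for every admissible noise.

*Proposition 2.* Let $\beta_N=o(h)$ and $J\geq1$. If $2J\le n$, then w.h.p. there are at least $aN^{(n+1-2J)/n}$ disjoint $J$-collisions. If $2J=n+1$, a $J$-collision exists with probability at least $a$.

*Proof.* Center order $h^{1-n}$ disjoint cells on an interface. Take a shape that affinely spans $\mathbb R^n$ and has points on both sides of the interface but none on it. Let $U$ be a small neighborhood of this shape and its permutations. By Lemma 4, the number $Y$ of occupied cells has order $h^{1-n}$ w.h.p. This settles $J=1$.

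Let $J\ge2$, so that $n\ge3$. Condition on the set of occupied cells, with $Y\geq ah^{1-n}$, and on the indices occupying each. The shapes are then independent, with bounded densities on $U$. Their noiseless LPVs have norm at most $C/h$, and admissible noise moves them by $o(1)$. Cover the ball of radius $C/h$ by order $h^{-n-1}$ disjoint boxes of diameter $\ell/2$.

Let $p_{\alpha b}$ be the probability that the noiseless LPV of island $\alpha$ falls in box $b$. In the coordinates of Lemma 2 the density of the island is at most $C(\rho/h)^{nc}\lesssim1$, so point 1 of that lemma gives $p_{\alpha b}\lesssim h^n$. Hence $\lambda_b=\sum_\alpha p_{\alpha b}\lesssim h$. The average $\bar\lambda$ of the $\lambda_b$ has order $h^2$.

The boxes with $\lambda_b\ge\bar\lambda/2$ carry at least half of $\sum_b\lambda_b=Y$. For each of them $\max_\alpha p_{\alpha b}=o(\lambda_b)$, because $n\ge3$. Such a box receives exactly $J$ islands with probability at least

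$$(1-\lambda_b)\,\frac{(\lambda_b-J\max_\alpha p_{\alpha b})^J}{J!}\ge a\lambda_b^J .$$

The number $W$ of boxes receiving at least $J$ islands therefore satisfies

$$\mathbb EW\ge aY\bar\lambda^{J-1}\ge ah^{2J-n-1}.$$

When balls are placed independently in boxes, with possibly different laws, nondecreasing functions of the counts in different boxes are nonpositively correlated (Dubhashi and Ranjan, 1998). Thus $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality proves the first claim, and $\mathbb P(W>0)\ge\mathbb EW/(1+\mathbb EW)$ proves the second. □

Islands can also link different submodels. We say that two submodels *merge* if one cluster contains at least $aN$ datapoints from each.

*Proposition 3.* The following statements require only Assumption 1.

1. If $\beta_N\ge b\beta_N^*$ along a subsequence, for some $b>0$, then along it, with probability at least $a$, some admissible noise merges submodels 1 and 2.
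2. If $f_1=f_2$ on a nondegenerate segment in an interface between regions 1 and 2, these submodels merge w.h.p. on noiseless data.

*Proof. Point 1.* Choose interior points $z_q\in\bar{\mathcal X}_q$, $q=1,2$, and an affine function $\phi$ with $\phi(z_q)=f_q(z_q)$. Write $\phi(x)=f_q(x)+d_q\cdot(x-z_q)$. The functions

$$f_q(x)+\lambda\, d_q\cdot(x-z_q),\qquad q=1,2,\quad0\le\lambda\le1,$$

form a path from $f_1$ through $\phi$ to $f_2$. Select finitely many *targets* on it, including both ends, with consecutive parameter vectors closer than $\ell/3$.

Fix a small $\varepsilon>0$ and put $\tau=N^{-1/(c-n)}$. To each target $(q,\lambda)$ assign a group of at least $aN$ cells inside $B(z_q,\varepsilon)$, with all balls disjoint. Let $U$ consist of the shapes for which some vector $d$ satisfies

$$\|d-\lambda d_q\|\le\varepsilon,\qquad|d\cdot(\xi_i-\xi_{i'})|\le b\tau\quad\text{for all }i,i'.$$

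We have $\operatorname{vol}U\ge a\tau^{c-n}=a/N$. Indeed, let the first $n$ points range over a fixed open set of configurations spanning hyperplanes close to one through the origin orthogonal to $d_q$. Take $d$ normal to their hyperplane, and place the other $c-n$ points within $a\tau$ of it.

By Lemma 4, with probability at least $a$ every group contains an island. Choose one island per group and one regressor $x^*$ in it. Set $\eta_i=d\cdot(x_i-x^*)$ on each chosen island, and $\eta_i=0$ elsewhere. This noise is bounded by $b\tau h\le\beta_N$. The fit on the island is exactly $f_q(x)+d\cdot(x-x^*)$, whose parameter vector is within $C\varepsilon<\ell/3$ of the target. The chosen islands therefore lie in one cluster. Finally, for $q=1,2$, w.h.p. at least $aN$ datapoints away from $B(z_q,\varepsilon)$ have LPV exactly $\bar\theta_q$. They belong to the same cluster.

*Point 2.* Let $\bar g_q$ be the gradient of $f_q$. For $z$ on the segment, $f(z+h\xi)=f_1(z)+h\psi(\xi)$, where $\psi(\xi)=\bar g_q\cdot\xi$ on the side of region $q$. An island of shape $\xi$ has LPV

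$$\big(G(\xi),\ f_1(z)-G(\xi)\cdot z+O(h)\big),$$

where $G(\xi)$ is the least squares gradient of $\psi$ on $\xi$.

Start with a shape on side 1 and move its points one at a time to side 2, crossing the interface only at the origin. Choose the $2c$ initial and final positions in general position, so that the $c-1$ resting points always span $\mathbb R^n$ affinely. Then $G$ varies continuously from $\bar g_1$ to $\bar g_2$. For a fixed $z_0$ on the segment, $(G,f_1(z_0)-G\cdot z_0)$ is a path from $\bar\theta_1$ to $\bar\theta_2$.

Choose targets on this path as before, at times when no point is at the origin. Give each target a group of at least $a/h$ cells centered on the segment near $z_0$, with $U$ a small neighborhood of the corresponding shape and its permutations. By Lemma 4, w.h.p. all groups contain islands, and we conclude as in point 1. □

We can now state the main result. Let $\pi_N$ be the probability that the regressors yield optimal classification for every admissible noise.

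*Theorem 1.* Let Assumptions 1 and 2 hold. Fix $c\ge n+2$ and $0<\ell<\Delta$, let $m_N=o(N)$, and define $k$ and $\beta_N^*$ by (3) and (4). Then

$$\pi_N\to1\quad\Longleftrightarrow\quad\beta_N=o(\beta_N^*)\ \text{ and }\ m_N\ge kc\ \text{ for all large }N. \tag{10}$$

Moreover, if $\beta_N=o(\beta^*_N)$, the following hold simultaneously for all admissible noises.

1. W.h.p. the clusters are optimal and every type-II cluster has at most $kc$ elements.
2. A type-II cluster with exactly $kc$ elements exists w.h.p. if $n$ is even, and with probability bounded away from zero if $n$ is odd.
3. If $2J\le n$ and $m_N<Jc$, then $s\ge aN^{(n+1-2J)/n}$ w.h.p.

*Proof.* Let $\beta_N=o(\beta_N^*)$. For large $N$, Lemma 1 holds with $2\varepsilon_N<\min(\ell,\Delta-\ell,1)$. All indices in one set $\bar{\mathcal D}_q$ are then joined, and no edge connects two different such sets. By point 1 of Proposition 1, no edge connects a pure LPV to a mixed one. Point 2 of that proposition bounds the remaining clusters, which proves point 1.

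A $J$-collision thus lies in a type-II cluster with between $Jc$ and $kc$ elements, and each such cluster contains at most $k$ disjoint collisions. Points 2 and 3 follow from Proposition 2.

Type-I clusters have at least $aN$ elements w.h.p., so they are accepted. If $m_N\ge kc$, all other clusters are rejected and $\pi_N\to1$. If $m_N<kc$ along a subsequence, point 2 gives $s>\bar s$ with probability at least $a$ along it.

Finally, suppose that $\beta_N$ is not $o(\beta_N^*)$. By point 1 of Proposition 3, along a subsequence and with probability at least $a$, some admissible noise produces an accepted cluster containing datapoints from two regions. Hence $\pi_N\not\to1$. □

Two comments are in order. First, (10) does not involve $\ell$. With the cutoff $kc$, every fixed threshold in $(0,\Delta)$ works for large datasets, and no threshold above $\Delta$ can. With the cutoff $c$ and $n\ge3$, no threshold in this interval works. This is compatible with Theorem 1 of (Ferrari-Trecate and Muselli, 2003), where $\ell$ may depend on the dataset.

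Second, Assumption 2 cannot be dropped. Point 2 of Proposition 3 applies to every continuous PWA map. For $n\ge3$ it applies as soon as the jump vanishes at one point of an interface, because the jump is affine and then vanishes on a segment. No choice of cutoff repairs this failure.

## 4. EXAMPLE

Let the regressors be uniform on $[-1,1]^n$. Let $f=1$ where the first coordinate is nonnegative, and $f=0$ elsewhere. Then $\bar s=2$ and $\Delta=1$. For $c=10$ and any $\ell\in(0,1)$, Theorem 1 gives the following asymptotic results.

| $n$ | Smallest valid cutoff | $\beta_N^*$ | Outcome with $m=10$ and no noise |
|---|---|---|---|
| 2 | 10 | $N^{-5/8}$ | $s=2$ w.h.p. |
| 3 | 20 | $N^{-10/21}$ | $s>2$ with probability at least $a$ |
| 4 | 20 | $N^{-5/12}$ | $s\ge aN^{1/4}$ w.h.p. |
| 5 | 30 | $N^{-2/5}$ | $s\ge aN^{2/5}$ w.h.p. |
| 6 | 30 | $N^{-5/12}$ | $s\ge aN^{1/2}$ w.h.p. |

The map depends on one coordinate only, so irrelevant regressors suffice to defeat the original rule. If the step is replaced by the positive part of the first coordinate, Proposition 3 shows that the two submodels merge w.h.p. in every dimension $n\ge2$.

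## 5. DISCUSSION AND CONCLUDING REMARKS

For maps with jumps, mixed LPVs move away from the true parameters as the dataset grows, but they need not stay away from each other. Distant parts of a boundary can produce almost the same steep fit, as in the birthday problem, and dimension three is where such coincidences stop being negligible. They remain small, and rejecting the clusters with at most $c\lfloor(n+1)/2\rfloor$ elements removes them all. Larger cutoffs also satisfy (10). The smallest one matters because it is the least likely to discard a rarely visited submodel, and it can be computed from $c$ and $n$ alone.

Our analysis keeps $c$ and $\ell$ fixed, and the necessity of the noise condition refers to worst-case bounded noise. It does not cover maps whose jumps vanish only on the edges of the common facets or, for $n=2$, at isolated points. It also uses independent regressors. Whether the same cutoff is exact along the trajectories of a piecewise ARX model remains open.
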